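\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SOC}[2]{\mathcal{L}^{#2}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\interior}{\mathrm{int}\,}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\title{The $p$-cones are homogeneous up to an additive error\\ that does not depend on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By combining complex interpolation with Harnack's inequality, we show that the $p$-cone in $\R^n$, $1<p<\infty$, is isometric to the Lorentz cone in Hilbert's projective metric, up to an additive error of $2|\log(p-1)|$. Its failure to be homogeneous is of order exactly $|\log(p-1)|$, uniformly in $n\geq 3$. More generally, every norm on $\R^m$ is within a factor $2$ of a norm whose cone is isometric to the Lorentz cone up to an additive error $O(\log\log m)$, and this order is optimal. In $\R^3$, a finite error is possible if and only if the curvature of the base is a Muckenhoupt weight.
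\end{abstract}

\section{Introduction}
We determine, up to absolute constants, how far the $p$-cone
$$\SOC{p}{n}=\{(t,x)\in\R\times\R^{n-1}\mid t\geq\norm{x}_p\},\qquad 1<p<\infty,\quad n\geq3,$$
is from being homogeneous in its own metric. Ito and Louren\c{c}o \cite{IL17} proved that a strictly convex homogeneous cone of dimension at least $3$ is a Lorentz cone. They deduced that $\SOC{p}{n}$ is not homogeneous for $p\neq2$, which settled a question of Gowda and Trott \cite{GT14}.

The interior rays of a cone $\K$ carry Hilbert's projective metric, and when $\K$ is strictly convex, the isometries are the maps induced by automorphisms \cite{dlH93}. So it is natural to ask for the least $h(\K)$ such that any interior ray can be moved to any other while changing all distances by at most $h(\K)$. The space is unbounded, and there is no obvious reason for this number to be finite. We prove that
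$$c\,|\log(p-1)|\ \leq\ h(\SOC{p}{n})\ \leq\ 4\,|\log(p-1)|$$
with an absolute constant $c>0$. The left inequality is a quantitative form of the non-homogeneity in \cite{IL17}. The right one comes from an explicit homeomorphism of $\SOC{p}{n}$ onto $\SOC{2}{n}$ that changes distances by at most $2|\log(p-1)|$.

The upper bound is an instance of a statement about arbitrary norms. For $p\geq2$, any norm on $\R^m$ can be changed by a factor of at most $m^{1/p}$ so that its cone is within error $2\log(p-1)$ of the Lorentz cone. In particular, a factor $2$ is enough to reach an error $O(\log\log m)$. We show that for the $1$-norm this order cannot be improved. We also characterize the cones in $\R^3$ that are within finite error of $\SOC{2}{3}$.

Later work on the $p$-cones found their automorphism groups \cite{IL19} and gave another proof of non-homogeneity through error bounds \cite{LLP21}. These results concern linear maps. On the metric side, a sufficiently smooth base of positive curvature is Gromov hyperbolic \cite{KN02} and bi-Lipschitz equivalent to hyperbolic space \cite{CV04}. This does not cover the $p$-balls, whose curvature vanishes or blows up along the coordinate hyperplanes. Nor can a bi-Lipschitz estimate be uniform in $n$, because the metric at the center is infinitesimally the $p$-norm. Benoist characterized the Gromov hyperbolic Hilbert geometries \cite{Be03}, and showed that for $n\geq4$ they need not even be quasi-isometric to hyperbolic space \cite{Be06}. We know of no earlier comparison of the $p$-cones with the Lorentz cone up to an additive error, even for fixed $n$.

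The proof runs as follows. Hilbert's metric is determined by the slacks $1-\ip{u}{x}$ of the inequalities that define the base. Along a complex interpolation scale each slack becomes a positive harmonic function, so Harnack's inequality bounds its \emph{relative} change, however small the slack is. For the lower bounds we test the parallelogram law of hyperbolic geometry on two configurations of four points.

Several ingredients have been used before for other purposes. Our homeomorphism is a rescaled Mazur map \cite{Ma29}, which is known to control the slack in H\"older's inequality \cite{Al08}. Daher \cite{Da95} used interpolation to construct uniform homeomorphisms between unit spheres. Closest in method are Kalton and Ostrovskii \cite{KO99}, who bounded the Kadets distance along an interpolation scale by the Schwarz lemma. Perturbing a norm by interpolating it with a Euclidean norm is a device from \cite{ANNRW18,Na21}.

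\section{Preliminaries on convex cones}
Throughout, $n=m+1\geq3$ and $|\cdot|$ is a Euclidean norm. A \emph{cone} is a closed, pointed convex cone $\K\subseteq\R^n$ with nonempty interior. In suitable coordinates, $\interior\K$ is generated by $\{1\}\times\Omega$, where the \emph{base} $\Omega\subseteq\R^m$ is a bounded open convex set containing $0$. We identify $x\in\Omega$ with $(1,x)$. The \emph{cone of a norm} has the open unit ball as its base.

For $X,Y\in\interior\K$, let $M(X/Y)=\min\{\lambda>0\mid\lambda Y-X\in\K\}$. If $\Omega^\circ$ is the polar of $\Omega$, then
\begin{equation}\label{eq:M}
M(x/y)=\max_{u\in\Omega^\circ}\frac{1-\ip{u}{x}}{1-\ip{u}{y}},\qquad x,y\in\Omega,
\end{equation}
and the maximum is attained on $\partial\Omega^\circ$. \emph{Hilbert's metric} on $\Omega$ is
\begin{equation}\label{eq:cross}
d(x,y)=\frac12\log\bigl(M(x/y)M(y/x)\bigr)=\frac12\log\frac{|y-x'|}{|x-x'|}+\frac12\log\frac{|x-y'|}{|y-y'|},
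\end{equation}
where $x',y'\in\partial\Omega$ and the points $x',x,y,y'$ lie on a line in this order. Segments are geodesics and closed balls are compact. Enlarging $\Omega$ does not increase distances, and the plane sections of $\Omega$ are isometrically embedded.

For the cone of a norm, $x\mapsto-x$ is an isometry and
\begin{equation}\label{eq:center}
\cosh d(0,x)=(1-\norm{x}^2)^{-1/2},\qquad d(x,-x)=2d(0,x).
\end{equation}
For $\SOC{2}{n}$ we obtain the Klein model of hyperbolic space, in which
\begin{equation}\label{eq:klein}
\cosh d(x,y)=\frac{1-\ip{x}{y}}{\sqrt{(1-|x|^2)(1-|y|^2)}}.
\end{equation}

\subsection{Homogeneity up to an error}
A \emph{correspondence} between metric spaces $(\Omega,d)$ and $(\Omega',d')$ is a set $R\subseteq\Omega\times\Omega'$ that projects onto both factors, such as the graph of a bijection. Its \emph{error} is the supremum of $|d(x,y)-d'(x',y')|$ over $(x,x'),(y,y')\in R$.

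\begin{definition}
Let $\K$ be a cone with base $\Omega$. We denote by $h(\K)$ the infimum of all $\varepsilon$ such that every pair $(x,y)\in\Omega\times\Omega$ belongs to a correspondence of $\Omega$ with itself of error at most $\varepsilon$. We denote by $\Delta(\K)$ the infimum of the errors of the correspondences between $\Omega$ and the base of $\SOC{2}{n}$.
\end{definition}

Both numbers lie in $[0,\infty]$ and are invariant under linear isomorphisms. A homogeneous cone has $h(\K)=0$, while $\Delta(\K)$ is twice the Gromov--Hausdorff distance from $\Omega$ to hyperbolic space. A standard rescaling argument relates them.

\begin{proposition}\label{prop:hDelta}
Every cone satisfies $h(\K)\leq2\Delta(\K)$. If, near some point, $\partial\Omega$ is of class $C^2$ with positive definite second fundamental form, then also $\Delta(\K)\leq h(\K)$.
\end{proposition}
\begin{proof}
Let $R$ be a correspondence of error $\varepsilon$ with hyperbolic space. Given $x,y\in\Omega$, choose $(x,x'),(y,y')\in R$ and a hyperbolic isometry $g$ with $gx'=y'$. Then $R^{-1}\circ g\circ R$ contains $(x,y)$ and has error at most $2\varepsilon$.

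For the second claim, take affine coordinates $(w,t)$ centered at the given boundary point, in which $\Omega$ is locally $\{t>|w|^2+o(|w|^2)\}$. Let $\Omega_j$ be the image of $\Omega$ under $(w,t)\mapsto(jw,j^2t)$, so that $\Omega_j$ is isometric to $\Omega$. On bounded sets, $\Omega_j$ converges to $P=\{t>|w|^2\}$, which is projectively equivalent to a Euclidean ball. By \eqref{eq:cross}, the metrics converge uniformly on compact subsets of $P\times P$. Since balls are connected, the ball of radius $r$ around $e=(0,1)$ in $\Omega_j$ lies in the ball of radius $r+1$ around $e$ in $P$ for large $j$.

Fix $o\in\Omega$ and $\varepsilon>h(\K)$. There are correspondences $R_j$ between $\Omega$ and $\Omega_j$ that contain $(o,e)$ and have error at most $\varepsilon$. A subsequence converges in the sense of Kuratowski to a subset $R$ of $\Omega\times P$, whose error is at most $\varepsilon$. Closed balls are compact, so $R$ projects onto both factors.
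\end{proof}

\section{Complex interpolation}
Let $N_0,N_1$ be norms on $\C^m$ that are invariant under complex conjugation. Let $N_0^*,N_1^*$ be their duals for the bilinear pairing $\ip{u}{z}=\sum_iu_iz_i$, and put $S=\{z\in\C\mid0<\operatorname{Re}z<1\}$. We write $\F(N_0,N_1)$ for the space of bounded continuous maps $F:\overline S\to\C^m$ that are holomorphic in $S$ and satisfy $F(\bar z)=\overline{F(z)}$, with the norm
$$\norm{F}=\max_{j=0,1}\ \sup_{t\in\R}N_j(F(j+it)).$$
For $1<p<\infty$ and $x\in\R^m$, define
$$\norm{x}_{[p]}=\inf\{\norm{F}\mid F\in\F(N_0,N_1),\ F(1/p)=x\}.$$

Averaging $F(z)$ with $\overline{F(\bar z)}$ shows that this is the restriction to $\R^m$ of the usual complex interpolation norm. That norm is invariant under conjugation, so restricting it to $\R^m$ commutes with taking duals. The following classical facts are therefore available, see \cite{Ca64} and Chapters 4 and 5 of \cite{BL76}. Item $(i)$ is Calder\'on's duality theorem.

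\begin{theorem}\label{theo:cal}
Let $1<p<\infty$.
\begin{enumerate}[label=$(\roman*)$]
\item The dual of $\norm{\cdot}_{[p]}$ is the norm obtained in the same way from the pair $(N_0^*,N_1^*)$.
\item If $N_0\leq N_1\leq AN_0$, then $N_0(x)\leq\norm{x}_{[p]}\leq A^{1/p}N_0(x)$ for all $x\in\R^m$.
\item If $N_0=\norm{\cdot}_\infty$ and $N_1=\norm{\cdot}_1$, then $\norm{\cdot}_{[p]}=\norm{\cdot}_p$.
\end{enumerate}
\end{theorem}

We also need Harnack's inequality in the strip. For $1<p,q<\infty$, put
$$\Lambda_{p,q}=\max\left\{\frac{p-1}{q-1},\frac{q-1}{p-1}\right\}.$$

\begin{proposition}\label{prop:harnack}
If $H$ is positive and harmonic in $S$, then $H(1/p)\leq\Lambda_{p,q}H(1/q)$.
\end{proposition}
\begin{proof}
A positive harmonic function $U$ in the right half-plane satisfies $|(\log U)'(s)|\leq1/s$ along the positive real axis. The map $z\mapsto\tan(\pi z/2)$ takes $S$ conformally onto that half-plane. Hence, for $0<\theta<1$,
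$$|(\log H)'(\theta)|\leq\frac{\pi}{\sin\pi\theta}\leq\frac1{\theta(1-\theta)}.$$
It remains to integrate between $1/p$ and $1/q$.
\end{proof}

\section{Main results}
We first show that Hilbert's metric changes by a bounded amount along any interpolation scale. Let $\Omega_p$ be the open unit ball of $\norm{\cdot}_{[p]}$, and let $M_p$ and $d_p$ be the functions \eqref{eq:M} and \eqref{eq:cross} for its cone.

\begin{proposition}\label{prop:scale}
For $1<p,q<\infty$, the set
$$R=\{(F(1/p),F(1/q))\mid F\in\F(N_0,N_1),\ \norm{F}<1\}$$
is a correspondence between $\Omega_p$ and $\Omega_q$. If $(x,x'),(y,y')\in R$, then
$$\Lambda_{p,q}^{-2}\,M_p(x/y)\leq M_q(x'/y')\leq\Lambda_{p,q}^{2}\,M_p(x/y).$$
In particular, the error of $R$ is at most $2\log\Lambda_{p,q}$.
\end{proposition}
\begin{proof}
The definition of the norms shows that $R$ is a correspondence. Let $\mathcal G$ be the open unit ball of $\F(N_0^*,N_1^*)$. If $\norm{F}<1$ and $G\in\mathcal G$, then the bounded holomorphic function $\ip{G(z)}{F(z)}$ has modulus at most $\norm{F}\norm{G}<1$ on $\partial S$, and hence on $S$. Therefore
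$$H_{F,G}(z)=1-\operatorname{Re}\ip{G(z)}{F(z)}$$
is positive and harmonic.

For any $1<r<\infty$, item $(i)$ of Theorem~\ref{theo:cal} says that the vectors $G(1/r)$, $G\in\mathcal G$, fill the interior of $\Omega_r^\circ$. So, if $\norm{F_1},\norm{F_2}<1$, formula \eqref{eq:M} becomes
$$M_r\bigl(F_1(1/r)/F_2(1/r)\bigr)=\sup_{G\in\mathcal G}\frac{H_{F_1,G}(1/r)}{H_{F_2,G}(1/r)}.$$
The set $\mathcal G$ does not depend on $r$. By Proposition~\ref{prop:harnack}, passing from $r=p$ to $r=q$ changes each numerator and each denominator by a factor of at most $\Lambda_{p,q}$.
\end{proof}

We turn to lower bounds. By \eqref{eq:klein}, the next inequality is an identity for the Euclidean norm.

\begin{proposition}\label{prop:par}
Let $\K$ be the cone of a norm. For all $x,y$ in its base,
$$\cosh d(x,y)+\cosh d(x,-y)\geq2e^{-2\Delta(\K)}\cosh d(0,x)\cosh d(0,y).$$
\end{proposition}
\begin{proof}
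Take a correspondence of error $\varepsilon<\infty$ with hyperbolic space. We use the hyperboloid model, where the Lorentz form $[X,Y]$ is the hyperbolic cosine of the distance. Let $X_\pm,Y_\pm$ correspond to $\pm x,\pm y$, and put $X=X_++X_-$ and $Y=Y_++Y_-$.

Changing $t$ by at most $\varepsilon$ changes $\cosh t$ by a factor of at most $e^\varepsilon$. Thus
\begin{align*}
[X,Y]&\leq2e^{\varepsilon}\bigl(\cosh d(x,y)+\cosh d(x,-y)\bigr),\\
[X,X]&\geq e^{-\varepsilon}\bigl(2+2\cosh d(x,-x)\bigr)=4e^{-\varepsilon}\cosh^2d(0,x),
\end{align*}
and likewise for $[Y,Y]$. The reverse Cauchy--Schwarz inequality $[X,Y]^2\geq[X,X][Y,Y]$ gives the claim with $\varepsilon$ in place of $\Delta(\K)$. Now take the infimum over $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $\K$ be the cone of a norm and let $2\leq p<\infty$. If there are vectors $a,b$ with
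$$\norm{a},\norm{b}\leq1,\qquad\norm{a+b},\norm{a-b}\geq2^{1-1/p},$$
then $\Delta(\K)\geq c\log(p-1)$.
\end{proposition}
\begin{proof}
We may assume $p>2$. The vectors $a,b$ are linearly independent, and we work in the plane they span. Write $\Delta=\Delta(\K)$.

\emph{An estimate for $p$ near $2$.} Let $|\cdot|$ be the Euclidean norm given by the ellipse of largest area inside the unit ball. By John's theorem \cite{Ba97}, we have $\norm{\cdot}\leq|\cdot|\leq\sqrt2\norm{\cdot}$, and there are contact points $u_i$ and weights $c_i>0$ with $\sum c_iu_iu_i^T=I$ and $\sum c_i=2$. Consequently, there are $u,v$ with
$$\norm{u}=|u|=\norm{v}=|v|=1,\qquad\ip{u}{v}^2\leq1/2.$$
Choose $w$ with $\norm{w}=1$ so that $\rho=|w|$ is maximal. The Euclidean parallelogram law for $a,b$ gives $\rho\geq2^{1/2-1/p}>1$, so $w\notin\R u$.

Changing the sign of $v$ if necessary, we may assume that $v$ and $w$ lie on opposite sides of $\R u$. Let $y=v/2$, and let $x$ be the point where the segment from $y$ to $w$ meets $\R u$. Then $|x|=\norm{x}<1$ and $\ell=|x-y|\geq1/(2\sqrt2)$.

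Let $d_0$ be Hilbert's metric in the unit disc, so that $d\leq d_0$ there. The segment from $x$ to $w$ meets the unit circle at a point $w_0$ with $|w-w_0|\geq\rho-1$. Since $|y-w|\leq2$, formula \eqref{eq:cross} gives
$$d_0(x,y)-d(x,y)\geq\frac12\int_{|x-w_0|}^{|x-w|}\frac{\ell\,ds}{s(s+\ell)}\geq\frac{\ell(\rho-1)}8\geq\frac{\rho-1}{24}.$$
Comparison with the disc of radius $\sqrt2$ shows that $d(x,y)\geq\ell/\sqrt2\geq1/4$. As $(\log\cosh)'=\tanh$ and $\tanh(1/4)>0.24$, we obtain
$$\cosh d(x,y)\leq e^{-(\rho-1)/100}\cosh d_0(x,y).$$
Now apply Proposition~\ref{prop:par}, using \eqref{eq:center}, \eqref{eq:klein} and $|\ip{x}{y}|\leq1/2$:
$$2e^{-2\Delta}\leq e^{-(\rho-1)/100}(1-\ip{x}{y})+(1+\ip{x}{y})\leq2-\tfrac12\bigl(1-e^{-(\rho-1)/100}\bigr).$$
It follows that, with an absolute constant $c_1>0$,
\begin{equation}\label{eq:near}
\Delta\geq c_1\left(\frac12-\frac1p\right).
\end{equation}

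\emph{An estimate for large $p$.} Let $\lambda=2-2^{1-1/p}$, so that $0<\lambda\leq2/p<1$. If $|\alpha|\geq|\beta|$, then
$$\norm{\alpha a+\beta b}\geq(2-\lambda)|\alpha|-(|\alpha|-|\beta|)\geq(1-\lambda)(|\alpha|+|\beta|),$$
and the other case is symmetric. Hence, in coordinates where $\pm a,\pm b$ are the vertices of the square $Q=(-1,1)^2$, we have $(1-\lambda)\norm{\cdot}_\infty\leq\norm{\cdot}\leq\norm{\cdot}_\infty$. This time take
$$x=(1-\sqrt\lambda,\ 1-\lambda),\qquad y=(1-\lambda,\ -1+\sqrt\lambda).$$
For the square, $M_Q(x/y)$ is the largest of the four ratios $(1\pm x_i)/(1\pm y_i)$. Thus $M_Q(x/y)\leq2\lambda^{-1/2}$ and $M_Q(y/x)\leq2\lambda^{-1}$, so $e^{d_Q(x,y)}\leq2\lambda^{-3/4}$. A quarter turn maps $x$ to $y$ and $y$ to $-x$, which shows that $d_Q(x,-y)=d_Q(x,y)$.

We have $d\leq d_Q$, and both $1-\norm{x}^2$ and $1-\norm{y}^2$ are at most $4\lambda$. Proposition~\ref{prop:par} now gives $4\lambda^{-3/4}\geq e^{-2\Delta}/(2\lambda)$, and therefore
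\begin{equation}\label{eq:far}
\Delta\geq\frac18\log\frac p2-\frac12\log8.
\end{equation}
The proposition follows from \eqref{eq:far} when $p$ exceeds a suitable absolute constant, and from \eqref{eq:near} otherwise.
\end{proof}

We can now answer the question for the $p$-cones. From here on, $c$ is the constant of Proposition~\ref{prop:lower}. Define
$$\Phi(t,x)=\Bigl(t,\ \norm{x}_p^{1-p/2}\bigl(\sign(x_i)|x_i|^{p/2}\bigr)_{i=1}^{m}\Bigr),\qquad\Phi(t,0)=(t,0).$$
This is a positively homogeneous homeomorphism of $\SOC{p}{n}$ onto $\SOC{2}{n}$.

\begin{theorem}\label{theo:p}
Let $n\geq3$ and $1<p<\infty$. The map $\Phi$ changes Hilbert distances by at most $2|\log(p-1)|$, and
$$c\,|\log(p-1)|\leq\Delta(\SOC{p}{n})\leq h(\SOC{p}{n})\leq2\Delta(\SOC{p}{n})\leq4\,|\log(p-1)|.$$
Moreover, the group $\Phi^{-1}\operatorname{Aut}(\SOC{2}{n})\Phi$ acts transitively on $\interior\SOC{p}{n}$, and each of its elements $g$ satisfies
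$$Y-X\in\SOC{p}{n}\ \Longrightarrow\ \Lambda_{p,2}^4\,g(Y)-g(X)\in\SOC{p}{n}\qquad\text{for all }X,Y\in\interior\SOC{p}{n}.$$
\end{theorem}
\begin{proof}
Take $N_0=\norm{\cdot}_\infty$ and $N_1=\norm{\cdot}_1$. For $0<\norm{x}_p<1$, let
$$F_x(z)=\norm{x}_p^{1-pz}\bigl(\sign(x_i)|x_i|^{pz}\bigr)_{i=1}^m,$$
where a coordinate with $x_i=0$ is identically zero, and let $F_0=0$. Then $\norm{F_x}=\norm{x}_p<1$, $F_x(1/p)=x$ and $(1,F_x(1/2))=\Phi(1,x)$. So the graph of $\Phi$ on the base lies in the correspondence of Proposition~\ref{prop:scale} for $q=2$. By homogeneity, $\Phi$ changes $M(X/Y)$ by a factor of at most $\Lambda_{p,2}^2$ on the whole interior of the cone. This proves the first assertion. It also proves the last one, because the automorphisms of $\SOC{2}{n}$ preserve $M$ and act transitively.

For $p\geq2$, Proposition~\ref{prop:lower} applies to $a,b=2^{-1/p}(e_1\pm e_2)$. For $p<2$, it applies to $a=e_1$, $b=e_2$ with the exponent $p/(p-1)$. In both cases we get $\Delta(\SOC{p}{n})\geq c|\log(p-1)|$.

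Finally, $\sum|x_i|^p$ is smooth with positive definite Hessian wherever all coordinates are nonzero. Hence both inequalities of Proposition~\ref{prop:hDelta} hold for $\SOC{p}{n}$.
\end{proof}

Taking the operator norm and the trace norm as $N_0$ and $N_1$ gives the same bounds on $\Delta$ for the cones of the Schatten $p$-norms. In fact, every norm is the endpoint of a scale that passes through a Euclidean norm.

\begin{theorem}\label{theo:all}
Let $m\geq2$ and $2\leq p<\infty$.
\begin{enumerate}[label=$(\roman*)$]
\item For every norm $\norm{\cdot}$ on $\R^m$ there is a norm $\norm{\cdot}'$, with $\norm{\cdot}\leq\norm{\cdot}'\leq m^{1/p}\norm{\cdot}$, whose cone $\K'$ satisfies $\Delta(\K')\leq2\log(p-1)$ and $h(\K')\leq4\log(p-1)$.
\item Let $k\geq1$ be an integer with $2^k\leq m$. If a norm on $\R^m$ satisfies $\norm{\cdot}_1\leq\norm{\cdot}'\leq2^{k/p}\norm{\cdot}_1$, then its cone $\K'$ has $\Delta(\K')\geq c\log(p-1)$.
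\end{enumerate}
In particular, for $m\geq4$, every norm on $\R^m$ is within a factor $2$ of one with $\Delta(\K')\leq2\log(\log_2m-1)$, while every norm within a factor $2$ of $\norm{\cdot}_1$ has $\Delta(\K')\geq c\log(\lfloor\log_2m\rfloor-1)$.
\end{theorem}
\begin{proof}
$(i)$ By John's theorem, we may assume that $|x|/\sqrt m\leq\norm{x}\leq|x|$. Let $B^\circ\subseteq\R^m$ be the dual unit ball, and define
$$N_0(z)=\max\Bigl\{\frac{|z|}{\sqrt m},\ \max_{u\in B^\circ}|\ip{u}{z}|\Bigr\},\qquad N_1=N_0^*.$$
These norms on $\C^m$ are invariant under conjugation, and $N_0=\norm{\cdot}$ on $\R^m$. They satisfy
$$|z|/\sqrt m\leq N_0(z)\leq|z|\leq N_1(z)\leq\sqrt m\,|z|.$$
So $N_0\leq N_1\leq mN_0$, and item $(ii)$ of Theorem~\ref{theo:cal} shows that $\norm{\cdot}'=\norm{\cdot}_{[p]}$ lies between $\norm{\cdot}$ and $m^{1/p}\norm{\cdot}$.

By item $(i)$ of that theorem, the dual of $\norm{\cdot}_{[2]}$ comes from the pair $(N_1,N_0)$. The substitution $z\mapsto1-z$ shows that this is $\norm{\cdot}_{[2]}$ again. Hence $|x|^2\leq\norm{x}_{[2]}^2$, and dualizing gives the opposite inequality. Thus $\norm{\cdot}_{[2]}$ is the Euclidean norm, and Propositions~\ref{prop:scale} and \ref{prop:hDelta} give the two bounds.

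$(ii)$ We use the blocking argument of James \cite{Ja64}. Let $J$ be the maximum of $\min\{\norm{a+b}',\norm{a-b}'\}$ over $\norm{a}',\norm{b}'\leq1$. By induction on $k$, any $2^k$ vectors of norm at most $1$ have a signed sum of norm at most $J^k$. Applying this to the vectors $2^{-k/p}e_i$, $1\leq i\leq2^k$, gives $2^{k(1-1/p)}\leq J^k$. So $J\geq2^{1-1/p}$, and Proposition~\ref{prop:lower} applies.

For the last statement, take $p=\log_2m$ in $(i)$ and $p=k=\lfloor\log_2m\rfloor$ in $(ii)$.
\end{proof}

When $m$ is a power of $2$, the two items give the same order for $\Delta$ at every $p$. We have not determined the best absolute constants.

\section{Cones in dimension three}
Let $\K\subseteq\R^3$ be any cone, with base $\Omega$. For $E\subseteq\partial\Omega$, write $|E|$ for its length. Let $\kappa$ be the curvature measure of $\partial\Omega$, which records the turning of the tangent and has total mass $2\pi$. We call an arc \emph{short} if its length is at most half the perimeter. The measure $\kappa$ satisfies \emph{Muckenhoupt's condition $A_\infty$} \cite{CF74} if there are $\alpha,\beta\in(0,1)$ such that
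\begin{equation}\label{eq:Ainf}
|E|\leq\alpha|I|\ \Longrightarrow\ \kappa(I\setminus E)\geq\beta\kappa(I)
\end{equation}
for all short arcs $I$ and Borel sets $E\subseteq I$.

We will use a theorem of Benoist \cite{Be03}: a planar base is Gromov hyperbolic if and only if its boundary is locally the graph of a strictly convex $C^1$ function with quasisymmetric derivative. The passage between additive errors in the interior and bi-Lipschitz maps of the boundary follows an idea of Bonk and Schramm \cite{BS00}. Below, $\asymp$ denotes equality up to positive factors that depend only on $\Omega$.

\begin{theorem}\label{theo:three}
A cone $\K\subseteq\R^3$ has $\Delta(\K)<\infty$ if and only if $\kappa$ satisfies $A_\infty$.
\end{theorem}
\begin{proof}
Under either hypothesis, $\partial\Omega$ is strictly convex and $C^1$, and $\kappa$ is \emph{doubling}: each half of a short arc carries at least a fixed fraction of its mass. Indeed, if $\Delta(\K)<\infty$, then $\Omega$ is Gromov hyperbolic and Benoist's theorem applies. If \eqref{eq:Ainf} holds, we obtain doubling by repeatedly removing an end of the arc, and then every arc has positive mass. In that case $\kappa$ is also absolutely continuous. Otherwise, some set $E$ would have $|E|=0<\kappa(E)$, and \eqref{eq:Ainf} would fail on small arcs around a $\kappa$-density point of $E$.

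For $\eta\in\partial\Omega$, let $u_\eta$ be the unique point of $\partial\Omega^\circ$ with $\ip{u_\eta}{\eta}=1$, and put $k(\xi,\eta)=1-\ip{u_\eta}{\xi}$. We claim that
\begin{equation}\label{eq:k}
k(\xi,\eta)\asymp|I|\,\kappa(I)\qquad\text{if $I$ is a short arc with endpoints $\xi,\eta$.}
\end{equation}
The left side is comparable to the distance from $\xi$ to the tangent at $\eta$. If $\kappa(I)\leq\pi/2$, this distance is $\int_I\sin\kappa([\eta,s])\,ds$, and \eqref{eq:k} follows from doubling. For the remaining arcs it follows from compactness.

Suppose that \eqref{eq:Ainf} holds. Write $d\kappa=w\,ds$ and $\sigma(I)=\int_I\sqrt w\,ds$. The subset of a short arc $I$ where $w>\kappa(I)/(\alpha|I|)$ has length at most $\alpha|I|$, so
$$\beta\kappa(I)\leq\sigma(I)\sqrt{\kappa(I)/(\alpha|I|)}.$$
Together with the Cauchy--Schwarz inequality, this gives $\sigma(I)^2\asymp|I|\kappa(I)$.

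Let $\phi$ be a homeomorphism of $\partial\Omega$ onto the unit circle that takes $\sigma$ to a multiple of arc length. By \eqref{eq:k}, we have $k(\xi,\eta)\asymp1-\ip{\phi(\eta)}{\phi(\xi)}$. Extend $\phi$ to $\Omega$ by $\phi(r\xi)=r\phi(\xi)$. Since
\begin{equation}\label{eq:radial}
1-\ip{u_\eta}{r\xi}=(1-r)+r\,k(\xi,\eta),
\end{equation}
we get $1-\ip{u_\eta}{x}\asymp1-\ip{\phi(\eta)}{\phi(x)}$ for all $x\in\Omega$ and $\eta\in\partial\Omega$. By \eqref{eq:M}, the graph of $\phi$ has finite error.

Conversely, fix a correspondence of finite error with the hyperbolic disc. We may assume that it contains $(0,0)$. In either space, put $(x|y)=\frac12(d(0,x)+d(0,y)-d(x,y))$. For distinct $\xi,\eta\in\partial\Omega$, formulas \eqref{eq:M} and \eqref{eq:radial} give $(1-r)M(r\xi/r\eta)\to k(\xi,\eta)$ as $r\to1$. Also $d(0,r\xi)=-\frac12\log(1-r)+O(1)$, uniformly in $\xi$. Hence, for $r$ close enough to $1$,
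$$e^{-(r\xi|r\eta)}\asymp\bigl(k(\xi,\eta)k(\eta,\xi)\bigr)^{1/4}.$$
In the disc, $e^{-(x|y)}\to\frac12|\xi'-\eta'|$ when $x$ and $y$ tend to points $\xi'$ and $\eta'$ of the circle.

Divide a short arc $I$ into arcs $I_1,\dots,I_N$ with endpoints $\xi_0,\dots,\xi_N$. Choose points of the disc that correspond to the points $r\xi_j$, and let $r\to1$ along a sequence for which they converge to points $\xi_j'$ of the circle. The triangle inequality for the $\xi_j'$ and \eqref{eq:k} yield
$$\sqrt{|I|\kappa(I)}\leq C\sum_{j=1}^N\sqrt{|I_j|\kappa(I_j)},$$
where $C\geq1$ depends neither on $I$ nor on the subdivision. If $E$ is a union of some of the $I_j$, we apply the Cauchy--Schwarz inequality separately to the arcs inside and outside $E$, and obtain
$$1\leq C\left(\sqrt{\frac{|E|}{|I|}}+\sqrt{\frac{\kappa(I\setminus E)}{\kappa(I)}}\right).$$
By approximation, this holds for every Borel set $E\subseteq I$. So \eqref{eq:Ainf} holds with $\alpha=\beta=1/(4C^2)$.
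\end{proof}

For $\SOC{p}{3}$, the curvature at distance $s$ from a coordinate axis is comparable to $|s|^{p-2}$, the standard example of an $A_\infty$ weight. On the other hand, a base whose curvature measure is doubling and singular is Gromov hyperbolic, and has $\Delta(\K)=\infty$.

\end{document}
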